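\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\hw}{\hat\omega}
\newcommand{\tw}{\tilde\omega}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\title{Exponentially convergent data assimilation for regular two-dimensional flows, uniformly in the viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a Navier--Stokes or Euler flow on a two-dimensional torus from noisy measurements of vorticity and velocity in an open window. The initial condition and part of the forcing are unknown but bounded, and the velocity is assumed to be bounded in $W^{2,\infty}$. We prove that exponential convergence to a level proportional to the noise, with constants independent of the viscosity $\nu\in[0,1]$, is possible if and only if every fluid particle enters the window, to a fixed depth, within a fixed time. Any rate can then be prescribed, and the window may have arbitrarily small area. In general the estimate is any state compatible with the data. When a function decreasing along particle paths outside the window is known, a recursive filter achieves such a bound from every initial guess, for all sufficiently small $\nu\ge0$. The geometric condition replaces the viscosity-free Riccati inequality of Frank, Tchrakian and Zhuk, which cannot hold if an open set is unobserved.
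\end{abstract}

\section{Introduction}

Data assimilation recovers the state of a physical system from a model and incomplete measurements. In its deterministic form, the unknown initial condition, model error and noise are confined to a bounding set. The states consistent with these bounds and with the measurements form the reachability set. One asks how quickly this set shrinks, and whether a filter, that is, an evolution equation driven by the data, can follow it.

Frank, Tchrakian and Zhuk \cite{FTZ} studied this question for a Fourier--Galerkin model of the vorticity equation on a torus. Their main theorem states that if the gain of the filter satisfies an algebraic Riccati inequality, then the squared vorticity error is at most a constant plus a term decaying at a prescribed exponential rate. The viscosity does not appear in the inequality, so the bound survives the inviscid limit. The inequality is, however, very restrictive. It fails in the numerical experiment of \cite{FTZ}, and Remark~\ref{r:riccati} shows that it must fail whenever one Fourier mode, or one open set, is unobserved.

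The convergence theorems for incomplete outputs rely on viscosity. Nudging \cite{AOT,BOT} and the observers of Zhuk, Zayats and Fridman \cite{ZZF} need sensors throughout the domain, at a spacing that tends to zero with $\nu$. Biswas, Bradshaw and Jolly treat a fixed subdomain, up to a prescribed tolerance \cite{BBJ1}, and a moving subdomain \cite{BBJ2}. Del Sarto and Priyasad \cite{DP} use boundary data under a spectral gap condition. All these conditions involve $\nu$. For fixed $\nu>0$, parabolic Carleman estimates give observability from any open set \cite{FI,FGIP}, but their constants degenerate as $\nu\to0$. For the Euler equations, Titi and Victor \cite{TV} showed that nudging with finitely many modes can fail.

In this paper we determine which observation windows allow a viscosity-free estimate for flows with velocity bounded in $W^{2,\infty}$. The condition is that every particle visits the window within a fixed time. It is sufficient for every rate and all $\nu\in[0,1]$, and it is necessary (Theorem~\ref{t:main}). In particular, two such Euler flows with the same forcing coincide if they agree long enough in such a window (Corollary~\ref{c:exact}). Under a stronger condition, which is equivalent to the first for steady flows, we construct a globally convergent recursive filter for small $\nu\ge0$ (Theorem~\ref{t:filter}).

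The argument of \cite{FTZ} removes the convective term from the error balance by skew-symmetry. We use that term as the source of decay: it is dissipative in a norm whose weight decreases along particle paths. The obstacle is that the velocity error depends nonlocally on the vorticity error. It can be controlled in the same norm if the logarithm of the weight is subharmonic. To obtain both properties for an arbitrary time-dependent flow, we build the weight on thin strips around streaklines. These strips are only immersed in the torus, and may overlap themselves.

Several ingredients come from control theory. The condition on the particles is the analogue of the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, and of the flushing condition in Coron's work on the Euler equations \cite{Coron}. The closest uniform results concern null controllability of a scalar transport--diffusion equation \cite{CG,GL} and of a Stokes system with constant transport \cite{BP}. Carleman weights adapted to transport were used for coupled systems in \cite{CRZ,BEG}. Lemma~\ref{l:dbar} is the classical $\bar\partial$ inequality \cite{Hor}, and the proof of necessity uses short waves carried by the flow, as in \cite{FV}. We know of no earlier viscosity-independent estimate for the nonlinear equations from an arbitrarily small window.

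\section{Mathematical preliminaries}

\paragraph{Notation.} Let $\Omega=\R^2/(L_x\mathbb Z\times L_y\mathbb Z)$. Functions on $\Omega$ are identified with periodic functions on $\R^2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|v\|_{2,\infty}=\max_{j\le2}\|\nabla^jv\|_{L^\infty}$. Set $\nabla^\perp=(-\partial_2,\partial_1)$, $\curl v=\partial_1v_2-\partial_2v_1$, and $K=\nabla^\perp\Delta^{-1}$ on functions with zero mean. Suprema over time are essential suprema. The \emph{window} is a Lipschitz function $\chi:\Omega\to[0,1]$, and measurements are taken in $\{\chi>0\}$.

\paragraph{The vorticity equation.} Fix a bounded measurable mean velocity $\bar u(t)\in\R^2$ and a number $M>0$. For a vorticity $\omega$ with zero mean, put
\[
u=\bar u+K\omega,\qquad \N_\nu(\omega)=\partial_t\omega+u\cdot\nabla\omega-\nu\Delta\omega .
\]
We call $\omega$ \emph{admissible} on a time interval if it is continuous with values in $L^2(\Omega)$ and $\sup_t\|u(t)\|_{2,\infty}\le M$. Then $|\nabla\omega|\le2M$. Let $X(t;t_0,x)$ be the position at time $t$ of the particle that is at $x$ at time $t_0$. The maps $X(t;t_0,\cdot)$ preserve area. By Gronwall's lemma their Lipschitz constants are at most $e^{M|t-t_0|}$, and their second derivatives are bounded in terms of $M$ and $|t-t_0|$.

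For two admissible flows, set $\xi=\omega-\tw$, $w=K\xi$ and $g=\N_\nu(\omega)-\N_\nu(\tw)$. Then
\begin{equation}\label{e:error}
\partial_t\xi+u\cdot\nabla\xi+w\cdot\nabla\tw=\nu\Delta\xi+g,\qquad \dv w=0,\quad \curl w=\xi .
\end{equation}
If $g\in L^\infty_tL^2$, then $\xi\in L^\infty_tH^1$ and $\partial_t\xi\in L^\infty_tH^{-1}$. This justifies energy estimates with Lipschitz weights. Since $\|w\|\le C_\Omega\|\xi\|$, the unweighted estimate is
\begin{equation}\label{e:basic}
\frac{d}{dt}\|\xi\|\le 2C_\Omega M\|\xi\|+\|g\|\qquad\text{for all }\nu\ge0 .
\end{equation}

\paragraph{Weighted bounds for the velocity.}
\begin{lemma}\label{l:dbar}
For a real function $\Phi\in W^{2,\infty}(\Omega)$ and a vector field $v\in H^1(\Omega)$,
\begin{equation}\label{e:dbar}
2\int\Delta\Phi\;e^{2\Phi}|v|^2\,dx\le\int e^{2\Phi}\bigl((\dv v)^2+(\curl v)^2\bigr)dx .
\end{equation}
\end{lemma}
\begin{proof}
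Let $D=\partial_1+i\partial_2$, $\bar D=\partial_1-i\partial_2$ and $Z=e^\Phi(v_1-iv_2)$. Then $DZ-(D\Phi)Z=e^\Phi(\dv v-i\curl v)$. Integration by parts gives $\|DZ\|=\|\bar DZ\|$, and therefore
\[
\|DZ-(D\Phi)Z\|^2-\|\bar DZ+(\bar D\Phi)Z\|^2=-2\int\nabla\Phi\cdot\nabla|Z|^2=2\int\Delta\Phi\,|Z|^2. \qedhere
\]
\end{proof}

Suppose that $\phi\ge0$ is smooth and has no critical point in $\{\chi\le\delta\}$, where $\delta>0$. The function $\varphi=e^{\lambda\phi}$ satisfies $\Delta\varphi=\lambda\varphi(\lambda|\nabla\phi|^2+\Delta\phi)$. So for every large $\lambda$ there is $\Lambda>0$ with $\Delta\varphi\ge1-\Lambda\chi^2$ on $\Omega$. Writing $\|v\|_\tau=\|e^{\tau\varphi}v\|$, we obtain from \eqref{e:dbar}
\begin{equation}\label{e:global}
2\tau\|v\|_\tau^2\le\|\curl v\|_\tau^2+2\tau\Lambda\|\chi v\|_\tau^2\qquad(\tau>0,\ \dv v=0).
\end{equation}

\section{Problem statement}\label{s:problem}

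An admissible flow $\omega$ and an output $y=(y_1,y_2)$ satisfy
\begin{equation}\label{e:state}
\N_\nu(\omega)=f+g,\qquad y=H\omega+\eta,\qquad H\omega:=(\chi\omega,\chi K\omega).
\end{equation}
The force $f$, the mean velocity $\bar u$ and an initial guess $\hw_0$ are known. The remaining quantities obey
\begin{equation}\label{e:bounds}
\|\omega(0)-\hw_0\|\le\rho,\qquad \sup_t\|g(t)\|\le\gamma,\qquad\sup_t\|\eta(t)\|\le\beta .
\end{equation}
Bounded ellipsoids such as that of \cite{FTZ} are contained in sets of this form. We work with the untruncated equation. A Fourier--Galerkin trajectory fits \eqref{e:state} if its truncation residual is counted in $g$.

\textbf{The aim} is an estimate $\hw(t)$, depending on the output up to time $t$, such that
\begin{equation}\label{e:goal}
\|\omega(t)-\hw(t)\|\le C_2\,\rho\,e^{-qt}+C_1(\gamma+\beta),
\end{equation}
with $q>0$, $C_1$ and $C_2$ independent of $\nu,\rho,\gamma,\beta$. The error measure of \cite{FTZ} is the square of the left side.

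The \emph{reachability set} at time $t$ consists of the final values of all admissible flows on $[0,t]$ that satisfy \eqref{e:state} and \eqref{e:bounds} with the given $f$ and $y$. It contains $\omega(t)$.

We say that $\omega$ satisfies the \emph{crossing condition} with constants $T,\delta>0$ on an interval $I$ if
\begin{equation}\tag{C}
\max_{t_0\le t\le t_0+T}\chi\bigl(X(t;t_0,x)\bigr)\ge\delta\qquad\text{for all }x\in\Omega\text{ and }[t_0,t_0+T]\subset I .
\end{equation}

\begin{remark}\label{r:riccati}
The hypothesis of \cite{FTZ} reads
\[
B_1+B_1^*+DQD^*-PH^*H-H^*HP+PH^*FRF^*HP<-qI .
\]
Here $P$ is the gain, $Q$ and $R$ are positive, $D$ and $F$ are the input and noise matrices, and $B_1\xi=-K\xi\cdot\nabla\hw$. Suppose that $H\xi=0$ and $K\xi\cdot\nabla\xi=0$ for some $\xi\ne0$. Then $(B_1\xi,\xi)=(\hw,K\xi\cdot\nabla\xi)=0$, so the quadratic form of the left side is nonnegative at $\xi$ for every $P$. In the Galerkin model, an unobserved Fourier mode is such a $\xi$. For the untruncated equation, so is the Laplacian of a radial bump supported outside the window.
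\end{remark}

\section{Main results}

For two admissible flows on $[t_0,t]$ we write
\[
\xi=\omega-\tw,\qquad \D=\sup_{[t_0,t]}\|\N_\nu(\omega)-\N_\nu(\tw)\|+\sup_{[t_0,t]}\|H\xi\|.
\]

\begin{theorem}[Viscosity-free detectability]\label{t:main}
\leavevmode

\noindent{\rm(a)} Let $T,\delta>0$. There is a constant $C$, and for each $q>0$ a constant $C_1(q)$, depending otherwise only on $\Omega,\chi,M,T,\delta$, with the following property. If $\nu\in[0,1]$, if $\omega$ and $\tw$ are admissible on $[t_0,t]$, and if $\omega$ satisfies {\rm(C)} there, then
\begin{equation}\label{e:main}
\|\xi(t)\|\le Ce^{-q(t-t_0-3T)}\|\xi(t_0)\|+C_1(q)\,\D .
\end{equation}
In particular, if the true flow satisfies {\rm(C)}, then every element $\hw(t)$ of the reachability set satisfies
\[
\|\omega(t)-\hw(t)\|\le2C\rho\,e^{-q(t-3T)}+2C_1(q)(\gamma+\beta).
\]

\noindent{\rm(b)} Conversely, let $\omega$ be admissible on $[0,\infty)$ with $\sup_t\|u\|_{2,\infty}<M$. Suppose that there are $q,C_1>0$ and $C_2\ge1$ such that
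\begin{equation}\label{e:detect}
\|\xi(t)\|\le C_2e^{-q(t-t_0)}\|\xi(t_0)\|+C_1\D
\end{equation}
for all $0\le t_0<t$ and all admissible $\tw$ on $[t_0,t]$, either for $\nu=0$ or along a sequence $\nu\to0$. Then $\omega$ satisfies {\rm(C)} with $T=q^{-1}\log(2C_2)$ and $\delta=1/(2C_1)$.
\end{theorem}

Part (b) applies to every estimation method. Suppose that some method, started at any time $t_0$, guarantees \eqref{e:goal}. Give it the data $f=\N_\nu(\omega)$, $y=H\omega$ and $\hw_0=\omega(t_0)$. Both $\omega$ and $\tw$ are consistent with these data for bounds with $\rho=\|\xi(t_0)\|$ and $\gamma+\beta=\D$. The triangle inequality then gives \eqref{e:detect} with doubled constants.

\begin{proof}[Proof of (a)]
Constants $c,C>0$ depend only on $\Omega,\chi,M,T,\delta$. We may assume $\D<\infty$. The main point is the following estimate on an interval of length $3T$, which we take to be $[0,3T]$:
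\begin{equation}\label{e:step}
\|\xi(3T)\|\le e^{-3T(1+q)}\|\xi(0)\|+C_3(q)\,\D\qquad\text{for all }\nu\in[0,1].
\end{equation}
We write $X_t=X(t;0,\cdot)$, regarded as a map of $\R^2$, and $L=Me^{3MT}$.

\medskip\noindent\emph{Step 1: a strip around a streakline.}
Fix a point $x_0$ and let $a_0=X_{3T}^{-1}(x_0)$. By (C) there is $s_0\in[2T,3T]$ such that $x_*=X_{s_0}(a_0)$ satisfies $\chi(x_*)\ge\delta$. The particle passing through $x_*$ at time $s$ has the label
\[
\Gamma_0(s)=X_s^{-1}(x_*),\qquad 0\le s\le3T .
\]
Extend $\Gamma_0$ by constants to $\R$. It is $L$-Lipschitz, and $\Gamma_0(s_0)=a_0$. Since $\chi$ and $X_t$ are Lipschitz, there is $\ell\ge c$ such that
\begin{equation}\label{e:near}
\chi(X_t(a))\ge\delta/2\qquad\text{if }|a-\Gamma_0(t)|\le\ell,\quad 0\le t\le3T .
\end{equation}

The curve $\Gamma_0$ need not be smooth or regular, so we perturb it. Let $\epsilon=\ell/(6(L+1))$ and $k=(L+1)/\epsilon$. Mollify $\Gamma_0$ at scale $\epsilon$, add $\epsilon(\cos ks,\sin ks)$, and translate the result so that it equals $a_0$ at $s_0$. This gives a smooth curve $\Gamma$ with
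\[
\Gamma(s_0)=a_0,\qquad|\Gamma-\Gamma_0|\le\ell/3,\qquad|\Gamma'|\ge1,\qquad\|\Gamma'\|_{C^3}\le C .
\]
Let $n$ be its unit normal. For a suitable $r_0\in[c,\ell/3]$, the map $J(s,r)=\Gamma(s)+rn(s)$ has Jacobian determinant $j\ge1/2$ on
\[
S=(0,4T)\times(-r_0,r_0).
\]
Set $Y_t=X_t\circ J$ and $\kappa=\min(T/16,\ell/(6L))$. By \eqref{e:near},
\begin{equation}\label{e:base}
\chi(Y_t(s,r))\ge\delta/2\qquad\text{if }|s-t|\le2\kappa .
\end{equation}

The map $Y_t$ need not be injective. By the inverse function theorem, however, it is injective on the intersection of $S$ with any disc of radius $c$. The first and second derivatives of $Y_t$ and of its local inverses are bounded by $C$. In particular, each point of $\Omega$ has at most $C$ preimages in $S$.

We pull functions on $\Omega$, and the components of vector fields, back to $S$ by $Y_t$. On $S$, the symbols $\nabla,\Delta,\dv,\curl$ refer to the local coordinates $x=Y_t(s,r)$. The area element $dx=j\,ds\,dr$ does not depend on $t$, because $X_t$ preserves area. The derivative $\partial_t$ at fixed $(s,r)$ is the material derivative, so \eqref{e:error} becomes
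\begin{equation}\label{e:lag}
\partial_t\xi+w\cdot\nabla\tw=\nu\Delta\xi+g\qquad\text{on }(0,3T)\times S .
\end{equation}
By a partition of unity, integration by parts and weighted energy identities hold on $S$ for compactly supported weights. For the same reason \eqref{e:dbar} holds for compactly supported fields on $S$.

\medskip\noindent\emph{Step 2: the weight.}
Define
\[
\psi(t,s,r)=2s-t-12T\,r^2/r_0^2 .
\]
Since $\partial_s\psi=2$, we have $c\le|\nabla\psi|\le C$ and $|\Delta\psi|\le C$. Fix $\lambda\in[1,C]$ so large that $\varphi=e^{\lambda\psi}$ satisfies
\begin{equation}\label{e:phi}
\Delta\varphi\ge1,\qquad\partial_t\varphi\le-1\qquad\text{where }\psi\ge0 .
\end{equation}
Let $\zeta=\zeta_1(\psi)\zeta_2(s-t)$, with smooth cutoffs taking values in $[0,1]$ such that
\[
\zeta_1=0\text{ on }(-\infty,T/4],\quad\zeta_1=1\text{ on }[T/2,\infty),\quad
\zeta_2=1\text{ on }(-\infty,\kappa],\quad\zeta_2=0\text{ on }[2\kappa,\infty).
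\]
Where $\zeta\ne0$ we have $T/4<\psi\le t+4\kappa-12Tr^2/r_0^2$. Hence $T/8\le s\le3T+2\kappa$ and $|r|\le r_0/2$ there, so $\zeta$ has compact support in $S$. The same inequality shows that $\zeta=0$ at $t=0$. The derivatives of $\zeta$ vanish outside
\[
\Sigma_t=\{\psi\le T/2\}\cup\{\kappa\le s-t\le2\kappa\}.
\]

For $\tau\ge1$, set
\[
m=\zeta e^{\tau\varphi},\qquad V(t)=\int_Sm^2\xi^2\,dx,\qquad
\mathcal R(t)=\int_{\Sigma_t}e^{2\tau\varphi}(\xi^2+|w|^2)\,dx .
\]
The second part of $\Sigma_t$ is mapped into the window, by \eqref{e:base}. With $A_0=e^{\lambda T/2}$, the bound on the number of preimages gives
\begin{equation}\label{e:R}
\mathcal R(t)\le Ce^{2\tau A_0}\|\xi(t)\|^2+Ce^{C\tau}\|H\xi(t)\|^2 .
\end{equation}

At $t=3T$ and $(s,r)=(s_0,0)$ we have $\psi\ge T$ and $s-t\le0$. On a disc of radius $c$ around this point, $\psi\ge3T/4$ and $\zeta=1$. Its image under $Y_{3T}$ contains a disc $B(x_0,r_1)$ with $r_1\ge c$. Thus, with $A_1=e^{3\lambda T/4}>A_0$,
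\begin{equation}\label{e:target}
e^{2\tau A_1}\int_{B(x_0,r_1)}\xi(3T)^2\,dx\le V(3T).
\end{equation}

\medskip\noindent\emph{Step 3: small viscosity.}
Apply \eqref{e:dbar} on $S$ with $\Phi=\tau\varphi$ and $v=\zeta w$. Here $\dv v=\nabla\zeta\cdot w$ and $\curl v=\zeta\xi+\nabla^\perp\zeta\cdot w$. By \eqref{e:phi},
\begin{equation}\label{e:w}
\tau\int_Sm^2|w|^2\,dx\le V+C\mathcal R .
\end{equation}
Now multiply \eqref{e:lag} by $m^2\xi$ and integrate. The time derivative of the weight and the viscous term satisfy
\begin{align*}
\int_Sm\,\partial_tm\;\xi^2&\le-\tau V+C\mathcal R,\\
\int_Sm^2\xi\Delta\xi&=-\int_S|\nabla(m\xi)|^2+\int_S|\nabla m|^2\xi^2\le C\tau^2V+C\mathcal R .
\end{align*}
By \eqref{e:w} and $|\nabla\tw|\le2M$, the term containing $w$ is at most $2MV+C\mathcal R$. Therefore
\[
\tfrac12\dot V\le\bigl(-\tau+C\nu\tau^2+2M+1\bigr)V+C\mathcal R+Ce^{C\tau}\|g\|^2 .
\]
The coefficient of $V$ is nonpositive if $\tau\ge4M+2$ and $\nu\le c/\tau$. Integrate from $V(0)=0$, use \eqref{e:R} and \eqref{e:target}, and cover $\Omega$ by at most $C$ discs of radius $r_1$. We find
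\[
\|\xi(3T)\|\le Ce^{-\tau(A_1-A_0)}\sup_{[0,3T]}\|\xi\|+Ce^{C\tau}\D .
\]
By \eqref{e:basic}, $\sup_{[0,3T]}\|\xi\|\le C(\|\xi(0)\|+\D)$. Choosing $\tau=C(1+q)$ with $C$ large proves \eqref{e:step} for
\[
0\le\nu\le\nu_0:=c/(1+q).
\]

\medskip\noindent\emph{Step 4: viscosity bounded below.}
For $\nu\in[\nu_0,1]$ we use the standard parabolic argument, and constants in this step may depend on $q$. The open set $\mathcal O=\{\chi>\delta/2\}$ is nonempty by (C). Choose a smooth function $\phi>0$ on $\Omega$ whose critical points all lie in $\mathcal O$, and let $T'=3T\nu_0$.

We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI} in its form without boundary (see also \cite{CF}). For a sufficiently large fixed $\lambda$, put
\[
\varphi=e^{\lambda\phi},\qquad\vartheta(t)=\frac1{t(T'-t)},\qquad m=\exp\bigl(\tau\vartheta\,(\varphi-(\max\varphi)^2)\bigr).
\]
There is $C$ such that, for all large $\tau$ and all $z\in L^2(0,T';H^2)\cap H^1(0,T';L^2)$,
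\[
\iint m^2\bigl((\tau\vartheta)^3z^2+\tau\vartheta|\nabla z|^2\bigr)
\le C\iint m^2(\partial_tz-\Delta z)^2+C\iint_{(0,T')\times\mathcal O}m^2(\tau\vartheta)^3z^2 .
\]

Rescale the interval $[3T-T'/\nu,3T]\subset[0,3T]$ to $[0,T']$. In the new time variable,
\[
\partial_t\xi-\Delta\xi=\nu^{-1}(g-u\cdot\nabla\xi-w\cdot\nabla\tw).
\]
The right side is in $L^2$, so $z=\xi$ has the required regularity. Inequality \eqref{e:global}, with $\tau\vartheta(t)$ in place of $\tau$, gives
\[
\|mw\|^2\le(2\tau\vartheta)^{-1}\|m\xi\|^2+\Lambda\|m\chi w\|^2 .
\]
For a large fixed $\tau$, the terms containing $\nabla\xi$, and the first term in this bound, are absorbed by the left side of the Carleman estimate. Since $m^2\vartheta^3$ is bounded, the remaining terms are at most $C\D^2$. Hence $\|\xi\|\le C\D$ at some time in $[T'/4,3T'/4]$. By \eqref{e:basic}, $\|\xi(3T)\|\le C\D$ in the original time variable. This completes the proof of \eqref{e:step}.

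\medskip\noindent\emph{Step 5: iteration.}
Applying \eqref{e:step} on consecutive intervals gives
\[
\|\xi(t_0+3kT)\|\le e^{-3kTq}\|\xi(t_0)\|+\frac{C_3(q)}{1-e^{-3T}}\,\D .
\]
Using \eqref{e:basic} on the remaining interval, which is shorter than $3T$, we obtain \eqref{e:main}. If $\tw$ satisfies \eqref{e:state} and \eqref{e:bounds} with the same data as $\omega$, then $\|\xi(0)\|\le2\rho$ and $\D\le2(\gamma+\beta)$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $t_0$ and $x$, and let $I=[t_0,t_0+T]$. Let $a\ne0$ be a smooth function supported in a small disc $B$ around $x$. Define $z_k$ by
\[
\partial_tz_k+u\cdot\nabla z_k=0,\qquad z_k(t_0)=c_k\,\partial_1(a\sin kx_1),
\]
where $c_k$ is chosen so that $\|z_k(t_0)\|=1$. For each $t\in I$, the function $z_k(t)$ has zero mean and unit norm, and is supported in $X(t;t_0,B)$. For fixed $k$ it is bounded in $W^{2,\infty}$, and so is $Kz_k$.

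As $k\to\infty$ we have $z_k(t_0)\rightharpoonup0$ in $L^2$. Composition with the flow is unitary, so $z_k(t)\rightharpoonup0$ and $\|Kz_k(t)\|\to0$ for every $t$. The derivatives $\partial_tz_k=-\dv(uz_k)$ are bounded in $H^{-1}$, so this convergence is uniform on $I$.

For small $\epsilon>0$ the flow $\tw=\omega-\epsilon z_k$ is admissible on $I$, and
\[
\N_\nu(\omega)-\N_\nu(\tw)=\epsilon\bigl(Kz_k\cdot\nabla\tw-\nu\Delta z_k\bigr).
\]
Insert it in \eqref{e:detect} and divide by $\epsilon$. Since $C_2e^{-qT}=1/2$,
\[
\tfrac12\le C_1\Bigl((2M+1)\sup_I\|Kz_k\|+\nu\sup_I\|\Delta z_k\|+\sup_{t\in I,\;x'\in B}\chi(X(t;t_0,x'))\Bigr).
\]
Set $\nu=0$ or let $\nu\to0$. Then let $k\to\infty$, and finally shrink $B$ to $x$. This gives (C).
\end{proof}

\begin{corollary}[Exact output]\label{c:exact}
Let $\nu=0$. Suppose that two admissible flows have the same forcing, and that their velocities agree in $\{\chi>0\}$, on an interval longer than $3T$. If one of them satisfies {\rm(C)} there, then they coincide on the whole interval.
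\end{corollary}
\begin{proof}
Here $\D=0$, and $C$ in \eqref{e:main} does not depend on $q$. Letting $q\to\infty$ gives $\xi(t)=0$ for $t>t_0+3T$. For $\nu=0$, estimate \eqref{e:basic} also holds backward in time.
\end{proof}

\begin{remark}[Finitely many sensors]
If $H$ is replaced by a bounded operator of finite rank, then $\sup_I\|Hz_k\|\to0$ in the proof of (b). So \eqref{e:detect} cannot hold uniformly in $\nu$ for finitely many fixed sensors.

A prescribed accuracy is still attainable. The output $H\omega$ is Lipschitz in $x$, so its averages over squares of side $h$ determine it up to an error $Ch$. If only these averages are measured, part (a) and Theorem~\ref{t:filter} below apply with $\beta+Ch$ in place of $\beta$. Only the squares meeting the window are needed, and their number does not depend on $\nu$.
\end{remark}

\subsection{Computational form of the filter}

Finding an element of the reachability set is a nonconvex problem. It can be avoided if we know $\delta>0$ and a smooth function $\phi\ge0$ on $\Omega$ such that the true velocity satisfies
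\begin{equation}\tag{E}
u(t,x)\cdot\nabla\phi(x)\le-1\qquad\text{whenever }\chi(x)\le\delta .
\end{equation}
This implies (C) for every $T>\osc\phi$, where $\osc\phi=\max\phi-\min\phi$.

Let $\K$ be the set of divergence-free fields $b$ that satisfy (E) and $\|b\|_{2,\infty}\le M$. It is convex and compact in $H^1$, and it contains $u(t)$ for almost every $t$. By (E), $\phi$ has no critical point in $\{\chi\le\delta\}$. We can therefore fix $\lambda\ge1$ and $\Lambda$ such that $\varphi=e^{\lambda\phi}$ satisfies \eqref{e:global} and
\begin{equation}\label{e:escape}
b\cdot\nabla\varphi\le-1+\Lambda\chi^2\qquad\text{on }\Omega,\text{ for all }b\in\K .
\end{equation}
The filter is
\begin{align}
&\partial_t\hw+b\cdot\nabla\hw=\nu\Delta\hw+f+\tau\Lambda\,\chi\,(y_1-\chi\hw),\qquad\hw(0)=\hw_0,\label{e:filter}\\
&b(t)=\operatorname*{arg\,min}_{v\in\K}\Bigl(\|\curl v-\hw(t)\|_\tau^2+2\tau\Lambda\|\chi(v-\bar u(t))-y_2(t)\|_\tau^2\Bigr).\label{e:analysis}
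\end{align}
The convex least-squares problem \eqref{e:analysis} takes the place of the Riccati inequality. It computes a velocity from the estimated vorticity and the measured velocity.

\begin{theorem}[Recursive filter]\label{t:filter}
Let $\omega$ be admissible and satisfy \eqref{e:state}, \eqref{e:bounds} and {\rm(E)}, with $f\in L^\infty_{\rm loc}([0,\infty);L^2)$. Given $q>0$, let $\tau=4\max(q,M^{2/3})$, and suppose that
\[
0\le2\nu\tau\|\nabla\varphi\|_{L^\infty}^2\le1 .
\]
For every $\hw_0\in L^2$, the filter has a global solution $\hw\in C([0,\infty);L^2)$, and every such solution satisfies
\begin{equation}\label{e:filterbound}
\|\omega(t)-\hw(t)\|\le e^{\tau\osc\varphi}\Bigl(\rho\,e^{-qt}+\frac{\gamma+(\tau\Lambda+2M\sqrt\Lambda)\beta}{q}\Bigr).
\end{equation}
The solution is unique if $\nu>0$. It is also unique if $\hw_0$, $f$ and $y_1$ are Lipschitz in $x$, locally uniformly in time.
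\end{theorem}

\begin{proof}
Problem \eqref{e:analysis} is the projection of $(\hw,y_2+\chi\bar u)$ onto the compact convex set $\{(\curl v,\chi v):v\in\K\}$ in a Hilbert space. By \eqref{e:global}, the pair $(\curl v,\chi v)$ determines $v$, so the minimizer is unique. Projections onto convex sets are nonexpansive. Hence the minimizers $b,b'$ for data $(\hw,y_2)$ and $(\hw',y_2')$ satisfy
\begin{align}
2\tau\|b-b'\|_\tau^2&\le\|\curl(b-b')\|_\tau^2+2\tau\Lambda\|\chi(b-b')\|_\tau^2\notag\\
&\le\|\hw-\hw'\|_\tau^2+2\tau\Lambda\|y_2-y_2'\|_\tau^2 .\label{e:nonexp}
\end{align}
In particular the minimizer is a Lipschitz function of the data, with values in $H^1$. For the data $(\omega,\chi K\omega)$ it equals $u$.

\medskip\noindent\emph{The error bound.} Let $\xi=\omega-\hw$. Then
\[
\partial_t\xi+b\cdot\nabla\xi+(u-b)\cdot\nabla\omega=\nu\Delta\xi+g-\tau\Lambda\chi(\chi\xi+\eta_1).
\]
The field $b$ is Lipschitz in $x$ and divergence free, so the weighted energy identity holds, also for $\nu=0$. Multiply by $e^{2\tau\varphi}\xi$ and integrate. By \eqref{e:escape}, convection and damping together contribute
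\[
\tau\int(b\cdot\nabla\varphi-\Lambda\chi^2)\,e^{2\tau\varphi}\xi^2\le-\tau\|\xi\|_\tau^2 .
\]
As in Step 3, viscosity contributes at most $\nu\tau^2\|\nabla\varphi\|_{L^\infty}^2\|\xi\|_\tau^2\le\frac\tau2\|\xi\|_\tau^2$. By \eqref{e:nonexp},
\[
\|(u-b)\cdot\nabla\omega\|_\tau\le M\sqrt{2/\tau}\,\|\xi\|_\tau+2M\sqrt\Lambda\,\|\eta_2\|_\tau .
\]
Our choice of $\tau$ gives $M\sqrt{2/\tau}\le\tau/4$ and $q\le\tau/4$. Hence
\[
\frac d{dt}\|\xi\|_\tau\le-q\|\xi\|_\tau+\|g\|_\tau+\tau\Lambda\|\eta_1\|_\tau+2M\sqrt\Lambda\,\|\eta_2\|_\tau .
\]
Integrating and removing the weight gives \eqref{e:filterbound}.

\medskip\noindent\emph{Existence.} It suffices to work on $[0,1]$ and repeat. The set $\mathcal B$ of fields $b\in L^2(0,1;H^1)$ with values in $\K$ is convex and weakly compact. For $b\in\mathcal B$, the linear equation \eqref{e:filter} has a unique solution $\hw[b]\in C([0,1];L^2)$. It satisfies
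\[
\tfrac12\|\hw(t)\|^2+\int_0^t\bigl(\nu\|\nabla\hw\|^2+\tau\Lambda\|\chi\hw\|^2\bigr)=\tfrac12\|\hw_0\|^2+\int_0^t(f+\tau\Lambda\chi y_1,\hw).
\]
Let $b_n\rightharpoonup b$ in $\mathcal B$. The solutions $\hw[b_n]$ are bounded in $L^\infty_tL^2$ and their time derivatives in $L^\infty_tH^{-2}$. So they are precompact in $C([0,1];H^{-1})$. This allows passage to the limit in $b_n\hw[b_n]$, and the limit is $\hw[b]$.

In the energy identity the right sides converge, and each term on the left is weakly lower semicontinuous. Since the limit satisfies the same identity, $\|\hw[b_n](t)\|\to\|\hw[b](t)\|$ for every $t$. Thus $\hw[b_n]\to\hw[b]$ strongly in $L^2(0,1;L^2)$. By \eqref{e:nonexp}, the map sending $b$ to the minimizer \eqref{e:analysis} for $\hw[b]$ takes weakly convergent sequences to strongly convergent ones. Schauder's theorem gives a fixed point.

\medskip\noindent\emph{Uniqueness.} The difference $d=\hw-\hw'$ of two solutions satisfies
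\[
\tfrac12\tfrac d{dt}\|d\|^2+\nu\|\nabla d\|^2\le|((b-b')\cdot\nabla\hw,d)|,\qquad\|b-b'\|_{H^1}\le C\|d\| .
\]
If $\nu>0$, the right side of the first inequality is at most $C\|d\|\,\|\nabla\hw\|\,\|d\|_{H^1}$, and $\nabla\hw\in L^2_{\rm loc}L^2$. If $\nu=0$ and the data are Lipschitz, the method of characteristics shows that $\nabla\hw$ is locally bounded. In both cases Gronwall's lemma gives $d=0$.
\end{proof}

For complete output, $\chi\equiv1$, we may take $\delta=1/2$, $\phi=0$ and $\Lambda=1$. Then there is no restriction on $\nu$, and for $\beta=0$ the bound is $\rho e^{-qt}+\gamma/q$. As in \cite{FTZ}, the residual error then tends to zero as $q\to\infty$. For a proper window, our constants grow with $q$.

\subsection{Examples}

\textbf{A thin strip across a current.} Suppose that $u_1\ge U>0$ and that $\chi=1$ for $|x_1|\le a$, with $a>0$ arbitrarily small. Then (E) holds with $\delta=1/2$ and any smooth periodic $\phi\ge0$ equal to $(L_x-x_1)/U$ for $a\le x_1\le L_x-a$.

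For unforced flows these hypotheses can be read from the initial data. The maximum principle gives $\|K\omega(t)\|_{L^\infty}\le C'_\Omega\|\omega(0)\|_{L^\infty}$. So $u_1\ge U>0$ for all times and all $\nu$ if the mean velocity is constant and $\bar u_1>C'_\Omega\|\omega(0)\|_{L^\infty}$. If $\omega(0)$ is smooth, a bound $M$ holds on every finite time interval, uniformly in $\nu\in[0,1]$ \cite{MB}. Both theorems then apply on that interval.

\medskip\noindent\textbf{Moving windows.} A window $\chi(x-p(t))$ with $p$ Lipschitz becomes stationary after the change of variables $x\mapsto x-p(t)$. This replaces $\bar u$ by $\bar u-\dot p$ and increases $M$ by at most $\sup|\dot p|$. So a thin strip moving faster than $\sup|u_1|$ satisfies (E) for any admissible flow, with no assumption on its direction.

A single disc of radius $a$, on which $\chi=1$, gives (C) for every admissible flow if its centre runs periodically through an $a/2$-net of $\Omega$ with period $a/(2M)$. Indeed, no particle moves farther than $a/2$ in one period.

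\medskip\noindent\textbf{Steady flows.} For a time-independent velocity, (C) implies (E). By (C), each particle spends a time bounded below in $\{\chi\ge\delta/2\}$ during $[0,2T]$. So there is a smooth $\theta\ge0$, vanishing on $\{\chi\le\delta/4\}$, whose mean along every particle path over $[0,2T]$ is at least $2$. The $C^1$ function
\[
\phi_0(x)=-\frac1{2T}\int_0^{2T}(2T-t)\,\theta(X_t(x))\,dt
\]
satisfies
\[
u\cdot\nabla\phi_0=\theta-\frac1{2T}\int_0^{2T}\theta\circ X_t\,dt\le-2\qquad\text{on }\{\chi\le\delta/4\}.
\]
Smoothing $\phi_0$ and adding a constant gives (E), with $\delta/4$ in place of $\delta$, for all time-dependent velocities uniformly close to $u$. For steady flows, the recursive filter is therefore available at small viscosity whenever any viscosity-free estimate is.

\section{Conclusion}

For flows bounded in $W^{2,\infty}$ and observed in a window, a viscosity-free exponential error bound of the kind sought in \cite{FTZ} holds exactly under the crossing condition. The Riccati inequality cannot detect this condition, because in the unweighted norm convection carries no information.

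Three limitations remain. The constants depend on $M$, which may grow in time for a turbulent flow, and we have no corresponding result for merely bounded vorticity. The recursive filter requires (E) and small viscosity, while under (C) alone we estimate through the reachability set. Finally, the constant in \eqref{e:filterbound} is exponential in $\tau$, and we have not tested the filter numerically.

\end{document}
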